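\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\hP}{\widehat{\Pi}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the non-existence of closed formulas for the eigenvalues of the spatial sign covariance matrix in more than two dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The eigenvalues of the spatial sign covariance matrix of a $p$-variate elliptical distribution are one-dimensional integrals. We determine how far they can be simplified for $p\ge3$. We admit all finite formulas, valid on some open set of shapes, that are built from algebraic functions, non-singular implicit equations and arbitrary $C^\infty$ functions of $d$ arguments. An eigenvalue has such a formula if and only if $d\ge 2\lfloor (p-1)/2\rfloor$. The same holds for recovering an eigenvalue of the shape matrix. If the multiplicities of the eigenvalues are prescribed, functions of one argument suffice for the eigenvalue map if and only if at most two multiplicities are odd.
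\end{abstract}

\section{Introduction}

Let $X$ be a $p$-variate elliptical random vector with center $\mu$, with $P(X=\mu)=0$, and with positive definite shape matrix $V$ of trace one. Its spatial sign covariance matrix (SSCM) is
\[
 S=E\left\{ (X-\mu)(X-\mu)^\top/|X-\mu|^2 \right\}.
\]
The matrices $S$ and $V$ have the same eigenvectors. Write $\lambda=(\lambda_1,\ldots,\lambda_p)$ for the eigenvalues of $V$ and $\delta=\phi(\lambda)$ for those of $S$. \citet{DTV} show that $\phi$ is injective and that
\begin{equation}\label{eq:delta}
 \delta_i=\frac{\lambda_i}{2}\int_0^\infty \frac{dx}{(1+\lambda_i x)\prod_{j=1}^p(1+\lambda_j x)^{1/2}},\qquad 1\le i\le p.
\end{equation}
They give similar integrals for the fourth moments $\eta_{ij}$ of the spatial sign, which enter the asymptotic covariance matrix of the sample SSCM. For $\lambda_i\neq\lambda_j$, partial fractions turn these into
\begin{equation}\label{eq:eta}
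 \eta_{ij}=\frac{\lambda_i\delta_j-\lambda_j\delta_i}{2(\lambda_i-\lambda_j)}.
\end{equation}
For $p=2$ one has $\delta_i=\sqrt{\lambda_i}/(\sqrt{\lambda_1}+\sqrt{\lambda_2})$, which is the basis of the spatial sign correlation \citep{DVF}. For two distinct eigenvalues, \citet{MT} use the Gauss hypergeometric function. No explicit formula is known for general shapes and $p>2$ \citep{DFV}, and one works with numerical integration or with bounds \citep[e.g.][]{HL}. We ask whether (\ref{eq:delta}) can be replaced by something simpler.

An answer should not depend on which special functions happen to have a name. We therefore admit all smooth functions and only count their arguments.

\begin{definition}
Let $G$ be a function of $t\in\R^n$, possibly vector-valued. A \emph{formula of arity $d$} for $G$ is a finite system of equations
\begin{equation}\label{eq:formula}
 F_a(t,z)=0,\qquad 1\le a\le N,
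\end{equation}
with a $C^\infty$ solution $z(t)=(z_1(t),\ldots,z_N(t))$ on some non-empty open set, such that
\begin{enumerate}
\item[(i)] the components of $G$ are among $z_1,\ldots,z_N$;
\item[(ii)] $\det(\partial F/\partial z)\ne0$ along the solution;
\item[(iii)] each $F_a$ is either a polynomial or a $C^\infty$ function of at most $d+1$ of the $n+N$ variables.
\end{enumerate}
Auxiliary variables may be complex, provided the $F_a$ are holomorphic in them.
\end{definition}

An explicit expression in algebraic functions and smooth functions $f$ of $d$ arguments is a triangular system of this kind, with one equation $z_a-f(z_{i_1},\ldots,z_{i_d})=0$ for each use of an $f$. Its length is not restricted. Arity one already covers the elementary functions, the gamma function, Bessel and hypergeometric functions with fixed parameters, and non-singular solutions of equations formed from these. By appending equations one sees that maps with a formula of arity $d$ can be composed where the domains match, and inverted where the Jacobian is non-singular, without raising the arity.

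Unless ties are mentioned, $\lambda$ ranges over the set where $\lambda_1>\cdots>\lambda_p>0$ and $\sum_j\lambda_j=1$. A function of $\lambda$ or of $\delta$ is regarded as a function of the first $p-1$ coordinates. Put
\[
 \nu_p=2\lfloor (p-1)/2\rfloor,
\]
so that $\nu_p=p-1$ for odd $p$ and $\nu_p=p-2$ for even $p$. Section~\ref{sec:results} states the results and Section~\ref{sec:appl} their consequences. All proofs are in the Appendix.

\section{On formulas for the eigenvalues}\label{sec:results}

\begin{proposition}\label{prop:main}
Let $p\ge3$. Each of the following has a formula of arity $d$ if and only if $d\ge\nu_p$:
\begin{enumerate}
\item[(a)] any $\delta_i$, and any $\eta_{ij}$ with $i\ne j$, as a function of $\lambda$;
\item[(b)] any non-constant algebraic function of $\lambda$, such as $\lambda_i$ or $\lambda_1/\lambda_p$, as a function of $\delta$.
\end{enumerate}
\end{proposition}

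For odd $p$, every formula for $\delta_i$ thus contains a non-algebraic function with as many arguments as $\delta_i$ itself. The lower bound comes from a more general statement: an algebraic combination of the two sets of eigenvalues has no simpler formula unless the integrals cancel altogether.

\begin{proposition}\label{prop:rigid}
Let $p\ge3$, and let $G$ be an analytic function on a connected open set of shapes that is algebraic over the field $\C(\lambda,\delta)$. If $G$, as a function of $\lambda$, has a formula of arity less than $\nu_p$, then it is an algebraic function of $\lambda$. If $G$, as a function of $\delta$, has such a formula, then it is an algebraic function of $\delta$.
\end{proposition}

The integrals (\ref{eq:delta}) are elliptic or hyperelliptic, and they belong to the $R$-functions of \citet{Carlson}. It has been known since Liouville that such integrals are in general not elementary. Differential and topological Galois theory also give obstructions to solving a linear differential equation by quadratures or by equations of lower order \citep{Singer,Khov}. These results prescribe the type of the admissible functions.

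Admitting arbitrary functions is the setting of Hilbert's thirteenth problem. The closest earlier result we know is due to \citet{Ostrowski}: the series $\sum_k x^k/k^y$ is not a superposition of algebraic functions and analytic functions of one variable. The reason is that it satisfies no algebraic differential equation. That argument cannot work for $\phi$, which solves a first-order linear system with rational coefficients. \citet{Stepanova} constructs differentially algebraic functions that are not superpositions of univariate analytic functions and addition. We are not aware of an earlier lower bound of the present kind for (\ref{eq:delta}) or its inverse. Some regularity in (iii) is necessary, because every continuous function on a cube is a superposition of continuous univariate functions and addition \citep{Kolmogorov}.

The next proposition shows how one argument is saved for even $p$. Its proof is an instance of the classical reduction of hyperelliptic integrals. We write $\phi^{(p-1)}$ for the map (\ref{eq:delta}) in dimension $p-1$, which is homogeneous of degree zero.

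\begin{proposition}\label{prop:even}
Let $p$ be even.
\begin{enumerate}
\item[(a)] Let $Q(x)$ consist of the terms with positive powers of $x$ in the expansion of $\prod_j(1+\lambda_jx)^{1/2}$ at $x=+\infty$, and let $c_i=-Q(-1/\lambda_i)$. Then $\sum_{i=1}^p c_i\delta_i=1$.
\item[(b)] Let $\lambda'_j=\lambda_j-\lambda_p$ and $\lambda''_j=1/\lambda_p-1/\lambda_j$ for $j<p$. There are algebraic functions $\alpha_i$ and rational functions $\beta_{ij}$ of $\lambda$ such that
\[
 \delta_i=\alpha_i+\sum_{j<p}\beta_{ij}\Big\{\phi^{(p-1)}_j(\lambda')-\phi^{(p-1)}_j(\lambda'')\prod_{l<p}(\lambda_p/\lambda_l)^{1/2}\Big\},\qquad 1\le i\le p.
\]
\end{enumerate}
\end{proposition}

For $p=2$, part (a) and $\delta_1+\delta_2=1$ give the known square root formula. This identity persists in every even dimension, but for $p\ge4$ it no longer determines $\delta$. Finally we allow ties.

\begin{proposition}\label{prop:ties}
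Restrict $\phi$ to the shapes with $k\ge2$ distinct positive eigenvalues of prescribed multiplicities $m_1,\ldots,m_k$, and let $r$ be the number of odd $m_j$. If $r\le2$, the restriction is elementary, and it and its inverse have formulas of arity one. If $r\ge3$, every formula for the restriction or for its inverse has arity at least $\nu_r\ge2$.
\end{proposition}

We do not determine the exact arity for every pattern of ties.

\section{Applications}\label{sec:appl}

The bivariate spatial sign correlation is an explicit function of the $2\times2$ SSCM. It has no such analogue for $p\ge3$. Suppose that $v_{12}/\sqrt{v_{11}v_{22}}$, as a function of $S$, has a formula of arity $d$. Restrict it to the matrices $S=O\,\mathrm{diag}(\delta)\,O^\top$ with a fixed orthogonal matrix $O$. We may take $O$ without zero entries and such that this family meets the domain of the formula. The correlation is then an algebraic function of $\lambda$. It is not constant, since it vanishes at equal eigenvalues and tends to $\pm1$ as $\lambda_1\to1$. Hence $d\ge\nu_p$ by Proposition~\ref{prop:main}(b). The iterative inversions of $\phi$ in \citet{DTV} and \citet{DFV} therefore cannot be replaced by a finite expression in smooth functions of fewer arguments. This concerns exact formulas only and does not limit the accuracy of approximations.

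The representation of \citet{MT} does not extend to general shapes either. Hypergeometric functions of one variable with fixed parameters are insufficient for $p\ge3$. The incomplete elliptic integrals have at most three arguments and are insufficient for $p\ge5$. For $p\ge7$, the Gauss function is insufficient even if its three parameters may depend on $\lambda$.

Proposition~\ref{prop:ties} applies to the spiked shapes of principal component analysis. With one simple eigenvalue above a constant remainder, $\phi$ is elementary. With two simple eigenvalues above it, $\phi$ is elementary for even $p$ and has no formula of arity one for odd $p$. With three or more it never has one.

The results carry over to the spatial Kendall's $\tau$ matrix, whose population value equals $S$ at continuous elliptical distributions. For $p=3$, the $\delta_i$ are also the demagnetizing factors of an ellipsoid with semi-axes $\lambda_i^{-1/2}$, tabulated by \citet{Osborn}. Their dependence on the two axis ratios cannot be reduced to algebraic operations and smooth functions of one argument.

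\appendix
\section{Proofs}

The lower bound is proved as follows. To each equation of low arity we attach a derivation that respects this equation but moves the integrals. An iterated commutator of these derivations respects all equations of the formula and still moves the integrals. The use of derivations follows \citet{Ax}, and the map $\theta$ below is the connection form used in the Ax--Schanuel theorem of \citet{BCFN}. The commutators play the same role as in Arnold's proof of the Abel--Ruffini theorem \citep[see][]{Khov}.

For arbitrary positive $\lambda_1,\ldots,\lambda_p$, ties allowed, put
\[
 a_j=1/\lambda_j,\qquad y=\prod_{j=1}^p(1+\lambda_jx)^{1/2},\qquad \omega_j=\frac{dx}{2(x+a_j)y}.
\]
Then $\delta_j=\int_0^\infty\omega_j$. For every polynomial $R$ we have
\begin{equation}\label{eq:exact}
 d\Big(\frac Ry\Big)=\frac{\cL R}{y}\,dx-\sum_{j=1}^pR(-a_j)\,\omega_j,
 \qquad \cL R=R'-\frac12\sum_{j=1}^p\frac{R(x)-R(-a_j)}{x+a_j}.
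\end{equation}
Moreover $\cL1=0$, and
\begin{equation}\label{eq:lead}
 \cL x^k=(k-p/2)x^{k-1}+\text{terms of lower degree},\qquad k\ge1.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:even}]
(a) By (\ref{eq:lead}), a non-constant element of the kernel of $\cL$ has degree $p/2$. Also $\cL$ maps the polynomials of degree at most $p/2$ into those of degree at most $p/2-2$. So the kernel is spanned by $1$ and a polynomial $Q$ of degree $p/2$. We normalize it to have $Q(0)=0$ and leading coefficient $\prod_j\lambda_j^{1/2}$. Then $d(Q/y)=\sum_jc_j\omega_j$ with $c_j=-Q(-a_j)$. Integration over $(x,\infty)$ gives $Q=y+O(1)$, so $Q$ is the polynomial in the statement. Integration over $(0,\infty)$ gives the identity.

(b) Substitute $s=x/(1+\lambda_px)$, and put $\lambda_p'=0$ and $\tilde y(s)=\prod_{j<p}(1+\lambda_j's)^{1/2}$. Then
\[
 \delta_i=\frac{\lambda_i}2\int_0^{1/\lambda_p}\frac{(1-\lambda_ps)^{p/2-1}}{(1+\lambda_i's)\,\tilde y(s)}\,ds.
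\]
Let $\tilde\omega_j$ be the forms belonging to $\lambda'$ in dimension $p-1$. This dimension is odd, so the corresponding operator $\cL$ is surjective by (\ref{eq:lead}). By polynomial division and (\ref{eq:exact}), the integrand equals $d(R_i/\tilde y)+\sum_j\beta_{ij}\tilde\omega_j$, where the $\beta_{ij}$ and the coefficients of the polynomial $R_i$ are rational in $\lambda$. We have $\int_0^\infty\tilde\omega_j=\phi^{(p-1)}_j(\lambda')$. Since $\lambda_j'/(1+\lambda_j'/\lambda_p)=\lambda_p^2\lambda_j''$, a shift of the variable gives
\[
 \int_{1/\lambda_p}^\infty\tilde\omega_j=\phi^{(p-1)}_j(\lambda'')/\tilde y(1/\lambda_p).
\]
The claim follows from $\tilde y(1/\lambda_p)=\prod_{l<p}(\lambda_l/\lambda_p)^{1/2}$.
\end{proof}

\subsection*{Periods}

Let now $p\ge3$, $n=p-1$ and $2g=\nu_p$, and let the $\lambda_j$ be distinct. The compact Riemann surface of $y^2=\prod_j(1+\lambda_jx)$ has genus $g$. Each $\omega_j$ has one pole, of order two, and hence no residue. So it defines a class in the first cohomology, which has dimension $2g$. For the bilinear relations and Torelli's theorem we refer to \citet[Ch.~2]{GH}.

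Suppose $\sum_jb_j\omega_j$ is exact. Its primitive can be taken odd in $y$, with at most simple poles at the finite branch points. It is then of the form $R/y$ with a polynomial $R$. Comparing partial fractions in (\ref{eq:exact}) gives $\cL R=0$ and $b_j=-R(-a_j)$. The relations between the classes of the $\omega_j$ are therefore spanned by $\one=(1,\ldots,1)$ for odd $p$, and by $\one$ and $c=(c_1,\ldots,c_p)$ for even $p$. In the latter case the $c_j$ are not all equal, because $0<\deg Q<p$. By symmetry, no two of them coincide identically. Thus $\omega_1,\ldots,\omega_{2g}$ are a basis of the cohomology, provided $c_{p-1}\ne c_p$ when $p$ is even.

We work near a point $\lambda^0$ with this property. Every open set of shapes contains one. Choose cycles $\gamma_1,\ldots,\gamma_{2g}$ with the standard symplectic intersection matrix $J$, and put
\[
 \Pi=\Big(\int_{\gamma_l}\omega_i\Big)_{i,l\le2g},\qquad v=(\delta_1,\ldots,\delta_{2g})^\top,\qquad
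 \hP=\begin{pmatrix}\Pi&v\\0&1\end{pmatrix}.
\]
The matrices $\Pi$ and $\hP$ are invertible. By the bilinear relations, the entries of $\Pi J\Pi^\top$ are constant multiples of sums of residues, and hence algebraic functions of $\lambda$.

For $i\neq j$, differentiation and partial fractions give
\[
 \lambda_j\frac{\partial\omega_i}{\partial\lambda_j}=-\frac{\lambda_i\omega_j-\lambda_j\omega_i}{2(\lambda_i-\lambda_j)} .
\]
Both $\delta_i$ and the periods of $\omega_i$ are homogeneous of degree zero in $\lambda$, which determines their derivatives with respect to $\lambda_i$. In particular, $(\lambda_j\partial\delta_i/\partial\lambda_j)_{i,j}$ is symmetric, with zero row sums and off-diagonal entries $-\eta_{ij}<0$. Its kernel is spanned by $\one$, so $\phi$ is a local analytic diffeomorphism of the open simplex. This conclusion also holds at ties.

From now on $\partial_k=\partial/\partial\lambda_k$ for $k\le n$, with $\lambda_p=1-\sum_{k\le n}\lambda_k$. Eliminating the indices above $2g$ by means of $\one$ and $c$, we obtain linear systems
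\begin{equation}\label{eq:system}
 \partial_k\Pi=\Omega_k\Pi,\qquad \partial_k\hP=\widehat\Omega_k\hP,\qquad 1\le k\le n.
\end{equation}
The entries of $\widehat\Omega_k$ lie in the field $K_0$, where $K_0=\C(\lambda)$ for odd $p$ and $K_0=\C(\lambda,c)$ for even $p$. Those of $\Omega_k$ lie in $\Q(\lambda)$, because the ratios of the $c_j$ do.

Send three of the $2g+2$ branch points to $0,1,\infty$ by a M\"obius transformation, and let $\tau=(\tau_1,\ldots,\tau_{2g-1})$ be the images of the others. These functions lie in $\Q(\lambda)$ and have linearly independent gradients.

\begin{lemma}\label{lem:mono}
Continue $\hP$ along the loops of complex, distinct, non-zero $\lambda_j$ that preserve $\prod_j\lambda_j^{1/2}$. The resulting substitutions $\hP\mapsto\hP\sigma$ form a Zariski dense subgroup of
\[
 \mathcal G=\left\{\begin{pmatrix}B&h\\0&1\end{pmatrix}: B\in \mathrm{Sp}_{2g}(\C),\ h\in\C^{2g}\right\}.
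\]
One such loop, along which $\tau$ is constant, gives an element $\sigma_0$ with $B=I$ and $h\neq0$.
\end{lemma}

\begin{proof}
A loop changes the cycles symplectically. It preserves the end points of the path defining $v$, so it changes this path by a cycle. Hence $\sigma\in\mathcal G$. By \citet{ACampo}, the monodromy group of the curves $w^2=\prod_j(x+a_j)$, with distinct $a_j\in\C$, has finite index in $\mathrm{Sp}_{2g}(\Z)$. This remains true after removing hypersurfaces from the base and passing to a double cover. So the matrices $B$ are Zariski dense in $\mathrm{Sp}_{2g}(\C)$.

Now replace every $a_j$ by $a_j+s$. This leaves $\tau$ unchanged. With $w(x)=\prod_j(x+a_j)^{1/2}$, it turns $\delta_i$ into
\[
 w(s)\int_s^\infty\frac{dx}{2(x+a_i)w(x)}
\]
and multiplies $\Pi$ by $w(s)/w(0)$. Let $(s,w(s))$ run through a cycle that is not homologous to zero. Then $\Pi$ returns to itself, and $v$ changes by a non-zero period vector. This gives $\sigma_0$. The translations in the Zariski closure thus form a non-zero $\mathrm{Sp}_{2g}(\C)$-invariant subspace, which must be $\C^{2g}$.
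\end{proof}

\subsection*{Derivations}

Let $M_0$ be the quotient field of the ring of complex formal power series in $n$ variables at $\lambda^0$. We identify smooth functions with their Taylor series. This respects products and derivatives, and it is injective on analytic germs. All derivations are $\C$-linear. We use that, in characteristic zero, a derivation extends to any larger field, with arbitrary values on a transcendence basis.

An \emph{extension} is a field $M\supset M_0$ with commuting derivations that extend $\partial_1,\ldots,\partial_n$. Put $T(M)=\sum_kM\partial_k$. A \emph{frame} is a tuple $u$ of elements of $M_0$, possibly empty, whose gradients are linearly independent over $M_0$. Complete it to a frame $(u,u')$ of length $n$. The dual derivations $\partial/\partial u_i$ and $\partial/\partial u'_i$ are $M_0$-linear combinations of the $\partial_k$. They commute on every extension, since their brackets lie in $T(M)$ and annihilate $(u,u')$. The role of the functions of $u$ is played by the field
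\[
 E_u(M)=\{f\in M:\ \xi f=0\ \text{ for all }\xi\in T(M)\text{ with }\xi u=0\}.
\]
It is the field of constants of the $\partial/\partial u_i'$. So it is algebraically closed in $M$ and stable under the $\partial/\partial u_i$. We have $E_\emptyset(M_0)=\C$. We need the following standard fact \citep[Ch.~II, \S1]{Kolchin}.

\begin{quote}
(LD) If $L\subset L'$ are differential fields, then $L$ and the constants of $L'$ are linearly disjoint over the constants of $L$.
\end{quote}

Let $\fg$ be the Lie algebra of $\mathcal G$ with scalars extended to $M_0$, and let $\ft\subset\fg$ be the translations. The symplectic algebra is simple and acts faithfully and irreducibly on $\ft$. Hence the only ideals of $\fg$ are $0$, $\ft$ and $\fg$, and $[\fg,\ft]=\ft$.

For a derivation $D:M_0\to M$ define
\[
 D^\flat=D-\sum_{k=1}^n(D\lambda_k)\partial_k,\qquad \theta(D)=\hP^{-1}D^\flat\hP .
\]
The derivation $D^\flat$ annihilates $\lambda$ and therefore $\Pi J\Pi^\top$. Thus $\theta(D)\in\fg\otimes_{M_0}M$. For a frame $u$ let
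\[
 \fn_u=\{\theta(D):\ D:M_0\to M_0\text{ is a derivation that vanishes on }E_u(M_0)\}.
\]
This is an $M_0$-linear subspace of $\fg$.

\begin{lemma}\label{lem:n}
\begin{enumerate}
\item[(a)] $\fn_\emptyset=\fg$, and $\delta_1,\ldots,\delta_{2g}$ are algebraically independent over $\C(\lambda)$.
\item[(b)] If $\fn_u\subset\ft$, then $\tau_1,\ldots,\tau_{2g-1}\in E_u(M_0)$.
\item[(c)] $\fn_\tau\ne0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\Phi(\hP)=0$ be a polynomial relation over $K_0$. Analytic continuation and Lemma~\ref{lem:mono} give $\Phi(\hP\sigma)=0$ for all $\sigma\in\mathcal G$. Differentiating at $\sigma=I$ shows that, for each $A$ in the complex Lie algebra of $\mathcal G$, the rule $D_A\hP=\hP A$ defines a $K_0$-linear derivation of $K=K_0(\hP)$. Any extension of it to $M_0$ has $\theta(D_A)=A$. So $\fn_\emptyset=\fg$. For a translation $A$ with vector $h$ we have $D_Av=\Pi h$. As $\Pi$ is invertible, the entries of $v$ are algebraically independent over $\C(\lambda)$.

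(b) Write $E=E_u(M_0)$. By assumption and (\ref{eq:system}), every $E$-linear derivation of $M_0$ satisfies $D\Pi=\sum_k(D\lambda_k)\Omega_k\Pi$. Hence
\begin{equation}\label{eq:kaehler}
 d\Pi=\sum\nolimits_k\Omega_k(\lambda)\,\Pi\,d\lambda_k
\end{equation}
holds for the algebraic differentials of the finitely generated field $E(\lambda,\Pi)$ over $E$. Suppose $\tau_l\notin E$. Then $\tau_l$ is transcendental over $E$.

The field $E$ has characteristic zero and the cardinality of the continuum, so there is an abstract field embedding $E\to\C$. Extending scalars along it, we obtain an irreducible complex variety on which $\lambda$ and $\Pi$ are rational functions and $\tau_l$ is not constant. The embedding fixes $\Q$, and $\Omega_k$ and $\tau_l$ are defined over $\Q(\lambda)$. So (\ref{eq:kaehler}) holds on this variety with the same $\Omega_k$. Non-zero elements of $\Q(\lambda)$, as well as $\det\Pi$, remain non-zero on it. It therefore contains a smooth connected algebraic curve $Z$ with these properties:
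\begin{itemize}
\item $\tau_l$ is not constant on $Z$;
\item the $\lambda_j$ are finite, non-zero and distinct, and $\omega_1,\ldots,\omega_{2g}$ are a basis of the cohomology;
\item (\ref{eq:kaehler}) has a single-valued invertible solution on $Z$.
\end{itemize}

The actual period matrix of the family of Riemann surfaces over $Z$ solves the same linear system, so it is single-valued too. Hence the cycles $\gamma_1,\ldots,\gamma_{2g}$ have trivial monodromy over $Z$. The normalized periods of the holomorphic forms then define a holomorphic map from $Z$ to the Siegel half space, which is isomorphic to a bounded domain. As $Z$ is a compact Riemann surface with finitely many points removed, this map is constant. By Torelli's theorem, all members of the family are isomorphic. But an isomorphism class admits only finitely many values of $\tau$, a contradiction.

(c) Let $A=\sigma_0-I$, so that $\sigma_0^m=I+mA$ for $m\in\Z$. By (\ref{eq:system}), $K$ is stable under the $\partial_k$. An element $f=\Phi(\hP)$ of $K\cap E_\tau(M_0)$, with $\Phi$ rational over $K_0$, is a meromorphic function that is locally constant on the level sets of $\tau$. It is therefore unchanged by the loop that gives $\sigma_0$. So $\Phi(\hP(I+mA))=f$ for all integers $m$. The left side is rational in $m$, whence $D_Af=0$.

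The frame $\tau$ can be completed within $\C(\lambda)$, so (LD) applies to $K\subset M_0$. It allows us to extend $D_A$ by zero on $E_\tau(M_0)$, and then further to $M_0$. Hence $0\neq A\in\fn_\tau$.
\end{proof}

To form commutators, we need derivations that are compatible with $T(M)$. They exist in a larger field.

\begin{lemma}\label{lem:ext}
Let $u^1,\ldots,u^m$ be frames, not necessarily different. There are an extension $M$ and derivations $D_1,\ldots,D_m$ of $M$ such that
\begin{enumerate}
\item[(a)] $D_j$ vanishes on $E_{u^j}(M)$, and $[D_j,T(M)]\subset T(M)$;
\item[(b)] $\theta(D_j)=\sum_bY_{jb}A_{jb}$ is a finite sum, where the $A_{jb}$ span $\fn_{u^j}$ and all the $Y_{jb}$ together are algebraically independent over $M_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a standard construction. Let $L\subset L'$ be fields that are stable under a set $\Delta$ of commuting derivations. Let $D:L\to L'$ be a derivation that commutes with $\Delta$. Choose a transcendence basis $(e_b)$ of $L'$ over $L$ and indeterminates $Y_b$. Extend $D$ to a derivation $L'\to L'((Y_b)_b)$ by $De_b=Y_b$, and extend each $\partial\in\Delta$ by $\partial Y_b=D(\partial e_b)$. The derivation $\partial D-D\partial$ vanishes on $L$ and on the $e_b$, hence on $L'$. It follows that $[\partial,\partial']Y_b=D[\partial,\partial']e_b=0$ for $\partial,\partial'\in\Delta$. So the extended elements of $\Delta$ still commute.

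Let $\Delta_j$ consist of the derivations dual to a completion $(u^j,u'^j)$, and write $E_j=E_{u^j}$. For each $j$ apply the construction to
\[
 \Delta=\Delta_j,\qquad L=E_j(M_0)(u'^j),\qquad L'=M_0,\qquad D=0,
\]
with separate indeterminates $Y_{jb}$. Adjoining all of them gives an extension $M_1$ and derivations $D_j:M_0\to M_1$. Here the $\partial_k$ act on $Y_{jb}$ through their expressions in terms of $\Delta_j$.

On $M_0$ we have $D_j=\sum_bY_{jb}\,\partial/\partial e_{jb}$. Put $A_{jb}=\theta(\partial/\partial e_{jb})$. Only finitely many of these are non-zero, because $\theta(D)$ depends only on $D\lambda$ and $D\hP$. A derivation that vanishes on $E_j(M_0)$ can be made to vanish on $L$ by subtracting a combination of the $\partial/\partial u'^j_i$. This does not change $\theta$. On $\lambda$ and $\hP$ it then agrees with a finite combination of the $\partial/\partial e_{jb}$. This proves (b).

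Suppose that $D_j:M_{s-1}\to M_s$ commutes with $\Delta_j$ and vanishes on $E_j(M_{s-1})$. By (LD), it extends by zero on $E_j(M_s)$ to the compositum $L=M_{s-1}E_j(M_s)$. It still commutes with $\Delta_j$, as one checks on the two generating fields. Applying the construction with $L'=M_s$ for every $j$ yields $M_{s+1}$ and $D_j:M_s\to M_{s+1}$. On $M=\bigcup_sM_s$, the derivation $D_j$ vanishes on $E_j(M)$ and commutes with the basis $\Delta_j$ of $T(M)$. This gives (a).
\end{proof}

The argument for (b) also shows that
\begin{equation}\label{eq:scalars}
 \theta(D)\in\fn_u\otimes_{M_0}M\quad\text{for every derivation $D:M_0\to M$ that vanishes on $E_u(M_0)$.}
\end{equation}

\subsection*{The lower bounds}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Let $t$ be $(\lambda_1,\ldots,\lambda_n)$ or $(\delta_1,\ldots,\delta_n)$. Both are frames. Suppose (\ref{eq:formula}) is a formula of arity $2g-1$ for $G$ as a function of $t$, and choose $\lambda^0$ in the corresponding open set of shapes.

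A non-polynomial equation $F_a=0$ involves at most $2g$ variables. By (ii) and the chain rule, their gradients are linearly dependent over $M_0$. Select a maximal frame $u^a$ from these variables. It has length at most $2g-1$, and all variables of $F_a$ lie in $E_{u^a}(M_0)$. Apply Lemma~\ref{lem:ext} to the frames $\emptyset$, $\tau$ and all the $u^a$. Call the resulting derivations $D_\emptyset$, $D_\tau$ and $D_a$, and write $T=T(M)$.

\smallskip
\emph{Step 1: a Lie algebra and its ideals.} Let $\fm$ be the Lie algebra of derivations $D$ of $M$ that vanish on $E_\emptyset(M)$ and satisfy $[D,T]\subset T$. It contains the derivations just constructed, and $T$ is an ideal of it. If $D\in\fm$ annihilates a frame of length $n$, then it commutes with the dual derivations, since the brackets lie in $T$ and annihilate the frame.

In particular $D^\flat$ commutes with the $\partial_k$, and it annihilates $K_0$. So $D^\flat\hP$ solves the second system in (\ref{eq:system}), and $\theta(D)$ has entries in $E_\emptyset(M)$. For $D,D'\in\fm$ it follows that
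\[
 [D,D']^\flat\hP=[D^\flat,D'^\flat]\hP=\hP\,[\theta(D),\theta(D')].
\]
Thus $\theta$ preserves brackets on $\fm$.

For a frame $u$ put
\[
 \fm_u=T+\{D\in\fm:\ D\text{ vanishes on }E_u(M)\}.
\]
This is an ideal of $\fm$. Indeed, modulo $T$ any $D'\in\fm$ annihilates a completion $(u,u')$. It then commutes with the $\partial/\partial u_i'$ and maps $E_u(M)$ into itself. So $[D',D]$ vanishes on $E_u(M)$ whenever $D$ does.

\smallskip
\emph{Step 2: the spaces $\fn_u$.} Let $u$ be $\tau$ or one of the $u^a$, and let $D_u$ be its derivation. Then $[D_\emptyset,D_u]\in\fm_u$. By (\ref{eq:scalars}),
\[
 [\theta(D_\emptyset),\theta(D_u)]\in\fn_u\otimes_{M_0}M.
\]
Compare the coefficients of the indeterminates in Lemma~\ref{lem:ext}(b) and use $\fn_\emptyset=\fg$. This gives $[\fg,\fn_u]\subset\fn_u$. Hence $\fn_u$ is $0$, $\ft$ or $\fg$, and $\fn_\tau\supset\ft$ by Lemma~\ref{lem:n}(c).

If $\fn_{u^a}\ne\fg$, then by Lemma~\ref{lem:n}(b) the $2g-1$ independent gradients of $\tau$ lie in the span of those of $u^a$. Since $u^a$ has length at most $2g-1$, the two spans are equal, and $\fm_{u^a}=\fm_\tau$. Number the equations with $\fn_{u^a}=\fg$ as $1,\ldots,m$, where $m=0$ is allowed, and set
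\[
 D_*=[D_1,[D_2,\ldots,[D_m,D_\tau]\ldots]].
\]
By Step 1, $D_*$ lies in $\fm_{u^a}$ for \emph{every} non-polynomial equation.

\smallskip
\emph{Step 3: $D_*$ respects the formula.} We claim that
\begin{equation}\label{eq:linearized}
 \sum_k\frac{\partial F_a}{\partial t_k}\,D_*t_k+\sum_l\frac{\partial F_a}{\partial z_l}\,D_*z_l=0,\qquad 1\le a\le N,
\end{equation}
where the coefficients are evaluated along the solution. For a polynomial $F_a$ this holds with any derivation. For any other $F_a$, the derivation $D_*$ agrees on the variables of $F_a$ with an element of $T$, and (\ref{eq:linearized}) is the chain rule. By (ii), the equations (\ref{eq:linearized}) determine $D_*z$ from $D_*t$. So $D_*z=\sum_k(\partial z/\partial t_k)D_*t_k$. In particular $\kappa(D_*)=0$, where
\[
 \kappa(D)=DG-\sum_k\frac{\partial G}{\partial t_k}\,Dt_k .
\]

\emph{Step 4: conclusion.} The map $\kappa$ vanishes on $T$, so $\kappa(D)=\kappa(D^\flat)$. Both $G$ and $t$ are algebraic over $\C(\lambda,v)$. Hence there is a vector $b\in M_0^{2g}$ such that
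\[
 \kappa(D)=b^\top D^\flat v=b^\top\Pi\,h(\theta(D))
\]
for every derivation $D:M_0\to M$. Here $h(A)$ denotes the translation part of $A$. By Step 3, the linear form $A\mapsto b^\top\Pi h(A)$ vanishes at
\[
 \theta(D_*)=[\theta(D_1),\ldots,[\theta(D_m),\theta(D_\tau)]\ldots].
\]
Compare coefficients of the indeterminates again. The form vanishes at $[A_1,\ldots,[A_m,A]\ldots]$ for all $A_1,\ldots,A_m\in\fg$ and $A\in\ft$. These elements span $\ft$, so $b=0$.

Thus $\kappa(D)=0$ for every derivation of $M_0$. In particular, every derivation that vanishes on $\C(t)$ annihilates $G$. Therefore $G$ is algebraic over $\C(t)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For odd $p$, the $\delta_i$ are themselves smooth functions of $\nu_p$ arguments. For even $p$, Proposition~\ref{prop:even}(b) is a formula of arity $p-2$ for $\phi$. Inverting and composing with algebraic functions gives formulas of arity $\nu_p$ for all functions listed. For the converse, by Proposition~\ref{prop:rigid} it suffices to show that none of them is algebraic.

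Consider the relations $\sum_ib_i\delta_i=b_0$ with coefficients algebraic over $\C(\lambda)$. By Lemma~\ref{lem:n}(a), they form a space of dimension at most $p-2g$. So they are spanned by $\sum_i\delta_i=1$ and, for even $p$, by $\sum_ic_i\delta_i=1$.

(a) In a non-trivial relation, none of $b_1,\ldots,b_p$ vanishes if $p$ is odd. At most one vanishes if $p$ is even, since the $c_i$ are distinct functions. Hence neither $\delta_i$ nor the combination (\ref{eq:eta}) is algebraic over $\C(\lambda)$.

(b) Let $G$ be non-constant and algebraic over both $\C(\lambda)$ and $\C(\delta)$. Let $H$ be the set of those $\xi\in T(M_0)$ that satisfy $\sum_ic_i\,\xi\delta_i=0$ if $p$ is even, and let $H=T(M_0)$ if $p$ is odd. For $\xi\in H$, Lemma~\ref{lem:n}(a) gives a derivation $D$ with $D\lambda=0$ and $Dv=\xi v$. The linear relations then imply $D\delta=\xi\delta$. So $DG=0$ and $(D-\xi)G=0$, whence $\xi G=0$. For odd $p$ this contradicts the assumption that $G$ is not constant.

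For even $p$ it shows that the hyperplane $H$ equals $\{\xi:\xi G=0\}$. It therefore has a basis with coefficients algebraic over $\C(\lambda)$. For $\xi$ in this basis, differentiating $\sum_ic_i\delta_i=1$ gives $\sum_i(\xi c_i)\delta_i=0$. By the description of the relations above, $\xi c$ is a multiple of $c-\one$. So all ratios $(c_i-1)/(c_j-1)$ are annihilated by $H$. In particular, the functions
\[
 f_1=\frac{c_1-1}{c_2-1},\qquad f_2=\frac{c_1+c_2-2c_3}{c_2-1}
\]
satisfy $df_1\wedge df_2=0$. The $c_i$ are analytic and homogeneous of degree zero on $(0,\infty)^p$. So this identity holds at all points of $(0,\infty)^p$ with $c_2\ne1$, including those with ties.

Take $\lambda=(1/a,a,s,\ldots,s)$ with $a\ne1$, and put $e=(a+1/a)/2>1$. Then
\[
 y=(1+sx)^g\Big(x+e+\frac{1-e^2}{2x}+\cdots\Big).
\]
Collecting the positive powers of $x$ shows that $c_1,c_2,c_3$ are polynomials in $s$. Up to terms of order $s^2$, they are
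\[
 c_1=a-g(a^2-ae)s,\qquad c_2=\frac1a-g\Big(\frac1{a^2}-\frac ea\Big)s,\qquad c_3=e+\frac{(g-1)(1-e^2)}2\,s.
\]
Consequently
\[
 f_1=-a+O(s),\qquad f_2=-\frac{(g+1)(e^2-1)}{1/a-1}\,s+O(s^2).
\]
The Jacobian of $(f_1,f_2)$ with respect to $(a,s)$ is non-zero for small $s>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ties}]
Let $y^\circ$ be the product of the factors $(1+\lambda_jx)^{1/2}$ over the $r$ distinct eigenvalues of odd multiplicity, each taken once. Then $y/y^\circ$ is a polynomial of degree $(p-r)/2$. The restriction of $\phi$ is a local diffeomorphism of the set of eigenvalue vectors with the given multiplicities. So it has a formula of arity $d$ if and only if its inverse has one.

If $r\le2$, the integrand in (\ref{eq:delta}) is rational in $x$ and the square root of a polynomial of degree at most two. Euler's substitution and partial fractions express the integral through algebraic functions of $\lambda$ and their logarithms.

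Let $r\ge3$. Let $\omega_i^\circ$ and $\delta_i^\circ$ be the forms and integrals in dimension $r$ that belong to $y^\circ$. Polynomial division gives
\[
 \omega_i^\circ=(y/y^\circ)\,\omega_i=b\,\omega_i+P(x)\,dx/y,
\]
where $\deg P<(p-r)/2$, and $b$ and the coefficients of $P$ are rational in $\lambda$. By (\ref{eq:lead}), $P=\cL R$ for a polynomial $R$ of degree at most $(p-r)/2<p/2$, again with rational coefficients. Integrating (\ref{eq:exact}) over $(0,\infty)$ shows that $\delta_i^\circ$ is an affine function of $\delta$ with coefficients rational in $\lambda$.

A formula of arity $d$ for the restriction of $\phi$ therefore yields one for $\delta_i^\circ$. Fix the eigenvalues of even multiplicity at a point of its domain. The remaining eigenvalues are rational functions of their normalized $r$-vector, which varies in an open set. We obtain a formula of arity $d$ for an eigenvalue of the SSCM in dimension $r$. Proposition~\ref{prop:main} gives $d\ge\nu_r$.
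\end{proof}

\end{document}
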